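# Democratic Forking Beyond Uniqueness: Strategyproof Rules for Two Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A community that disagrees over two alternatives may stay together or split, and its members care about both their alternative and the size of their side. For strict preferences that increase with size, Abramowitz et al. gave a stable rule that is group-strategyproof at profiles with a unique stable assignment, and stated that uniqueness is necessary. We show that it is not. For every set $D$ of preference orders available to all $n$ agents and every $k$, we give a necessary and sufficient condition for the existence of a stable rule that no coalition of at most $k$ agents can manipulate on $D^n$. We treat both arbitrary misreports and misreports within $D$. Whenever such a rule exists, one can be obtained by letting a quota vote choose the side from which their algorithm starts. We also determine exactly where their own rule is $k$-strategyproof. As $n$ grows, these profiles form a $1-\exp(-n/2^{k+1})+o(1)$ fraction of all profiles, which is optimal among stable rules up to $o(1)$. The profiles with a unique stable assignment form an exponentially small fraction.

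## 1 Introduction

Members of a political party, a software project or a cryptocurrency can respond to an unwelcome decision by leaving together. A procedure for such a community should therefore produce a stable outcome, one that no group wishes to abandon. It should also give members no reason to threaten a departure that they do not want.

Abramowitz, Elkind, Grossi, Shapiro and Talmon [1] formalized this problem. For two alternatives they gave a stable rule, $R_A$, which starts with everybody at one alternative and lets groups leave. Their main theorem says that $R_A$ is group-strategyproof at every profile with a unique stable assignment.

Uniqueness is a severe requirement. It fails whenever the community would be willing to stay together at either alternative. Yet a second stable assignment helps a liar only if the lie makes enough other people move, and often it does not. We determine when it does. For domains in which all agents draw their preferences from a common set, this answers the first open question of [1], which asks for the domain restrictions that admit a stable and strategyproof rule.

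### Related Work

**Forking.** The model, the rule $R_A$ and its mirror image $R_B$ come from [1]; theorem numbers refer to the March 2021 version. The main result is Theorem 4 there. Theorem 3 there states that a stable rule cannot be strategyproof over a domain containing a profile with several stable assignments. That statement is incorrect, even for group-strategyproofness (Example 1). Corollary 1 gives two situations in which it does hold. We know of no later work that enlarges the domain of their main result.

**Group formation.** Stable assignments are the strong equilibria of a game with positive externalities. Such games, including existence for two alternatives, were studied by Konishi, Le Breton and Weber [9]. Darmann studied stability [4] and manipulation [5] in group activity selection, where agents may also abstain. Jackson and Nicolò [8] and Massó and Nicolò [11] consider the choice of a single public alternative when agents care about its number of users. The cascades we use are a group version of those of Granovetter [7].

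**Matching and voting.** Several of our ideas have precedents in matching. Sönmez [13] relates strategyproofness to single-valued cores, and our Lemma 2 is an analogue of the limits on manipulation of Demange, Gale and Sotomayor [6]. Alcalde and Barberà [2] describe domains for stable strategyproof matching through a forbidden pair of preferences, and Mandal [10] shows that individual and group strategyproofness coincide for stable matching rules on rich domains. Theorem 2 has a similar form, but concerns a different model and needs no richness assumption. Ndiaye, Norin and Vetta [12] find that coalitions of logarithmic size are decisive in random marriage markets. Voting by quota is classical [3].

### Outline and Contributions

Section 2 presents the model, and Section 3 describes stable assignments and introduces quota rules. Section 4 contains the following results, all for two alternatives and strict monotonic preferences.

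- We determine exactly which coalitions can manipulate $R_A$ at a given profile (Theorem 1).
- Our main result (Theorem 2) characterizes, for every $k$, the domains $D^n$ that admit a stable $k$-strategyproof rule. It covers both arbitrary misreports and misreports within $D$. The conditions can be tested in time polynomial in $n$ and $|D|$, and a quota rule always suffices.
- Every quota rule, including $R_A$, is $k$-strategyproof at an asymptotically largest possible fraction of profiles (Theorem 3). This fraction tends to $1$ exactly when $\log_2 n-k\to\infty$.
- The domain on which $R_A$ is group-strategyproof is $n^{\Omega(\log n)}$ times larger than the domain given in [1] (Corollary 2).

Section 5 shows that with three alternatives uniqueness is not even sufficient. Section 6 concludes.

## 2 Formal Model

**Setting.** There are $n\ge2$ agents and two alternatives, $A$ and $B$. An *assignment* places each agent at one of them. An agent placed at $S$ in a community of size $j$ receives the pair $(S,j)$.

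**Agent preferences.** Each agent has a strict order over $\{A,B\}\times[n]$ that is *monotonic*: $(S,j+1)\succ(S,j)$ for all $S$ and $j<n$. Let $\mathcal T$ be the set of these orders. A *profile* is an element $V\in\mathcal T^n$. An agent's *favourite* is the alternative in her top pair, and she is a *supporter* of it. Let $s(V)$ be the number of $B$-supporters.

**Assignments.** An assignment is *stable* if no nonempty group can change alternatives so that all its members gain. A *stable rule* returns a stable assignment at every profile. The *position* of an assignment is the number of agents at $B$. At position $x$ the two pairs are
$$A_x=(A,n-x),\qquad B_x=(B,x).$$
We rank the dummy pairs $A_n$ and $B_0$ below all real pairs.

**Incentives.** A nonempty coalition $K$ *manipulates* $R$ at $V$ via $V'$ if $V'$ agrees with $V$ outside $K$ and every member of $K$ truly prefers her pair under $R(V')$ to her pair under $R(V)$. The rule is *$k$-strategyproof* at $V$ if no coalition of size at most $k$ manipulates it at $V$. It is $k$-strategyproof *over* a set of profiles if this holds at each of them. We say *strategyproof* for $k=1$ and *group-strategyproof* for $k=n$.

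These definitions allow arbitrary misreports. For $D\subseteq\mathcal T$, we say that $R$ is *internally* $k$-strategyproof over $D^n$ if there is no such manipulation with $V,V'\in D^n$.

## 3 Stability

### 3.1 Finding Stable Solutions

For a profile $V$ and positions $x\le y$, put
$$P(x,y)=\{i: B_y\succ_i A_x\},\qquad N(x,y)=|P(x,y)|.$$
These sets grow with each argument, and $s(V)=N(0,n)$. We write $P',N'$ for the corresponding quantities at a profile $V'$.

**Definition 1 (Ceiling, floor).** A position $x$ is a *ceiling* if $N(x,y)<y$ for all $y>x$. It is a *floor* if $N(w,x)>w$ for all $w<x$.

Thus $n$ is a ceiling and $0$ is a floor. Exchanging $A$ and $B$ replaces $x$ by $n-x$ and exchanges floors with ceilings; this is the symmetry we appeal to throughout. Monotonicity of $N$ gives
$$u<w\ \text{ and }\ N(u,w)\ge w\quad\Longrightarrow\quad\text{none of }u,\dots,w-1\text{ is a ceiling.}\tag{1}$$

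The next lemma recasts the stability results of [1] in this notation.

**Lemma 1.** *There is a stable assignment at position $x$ if and only if $x$ is both a floor and a ceiling. It is then unique, and the set of agents at $B$ is $P(x,x)$. The least ceiling $\ell(V)$ and the greatest floor $h(V)$ are the least and greatest stable positions.*

*Proof.* It suffices to consider groups moving in one direction, since those who move to $B$ only benefit if nobody leaves $B$. Let $F$ be the set of agents at $B$, with $|F|=x$. If no single agent wants to move, then $F=P(x,x)$.

Suppose $F=P(x,x)$. For $y>x$, a profitable move to position $y$ exists exactly when $|P(x,y)\setminus F|\ge y-x$, that is, when $N(x,y)\ge y$. For $w<x$, a profitable move to $w$ exists exactly when $|F\setminus P(w,x)|\ge x-w$, that is, when $N(w,x)\le w$. Also, a ceiling satisfies $N(x,x)\le x$ and a floor satisfies $N(x,x)\ge x$. This proves the first two claims.

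Let $x$ be the least ceiling, and suppose $N(w,x)\le w$ for some $w<x$. Then $N(w,y)\le w<y$ for $w<y\le x$, and $N(w,y)\le N(x,y)<y$ for $y>x$. So $w$ is a smaller ceiling, a contradiction. Hence $x$ is a floor. The claim about $h(V)$ is symmetric. ∎

We therefore identify the output of a stable rule with its position. The rule $R_A$ (Algorithm 1 of [1]) starts at $u=0$ and moves to the largest $w>u$ with $N(u,w)\ge w$, for as long as one exists. By (1) it never passes a ceiling, so $R_A(V)=\ell(V)$. Symmetrically, $R_B(V)=h(V)$.

### 3.2 Quota Rules

We let the agents vote on the side from which the algorithm starts.

**Definition 2 (Quota rule).** For $q\in[n]$, let
$$Q_q(V)=\begin{cases}\ell(V)&\text{if }s(V)<q,\\ h(V)&\text{if }s(V)\ge q.\end{cases}$$

Each quota rule is stable and runs in polynomial time. When all agents have the same favourite there is only one stable position, so $Q_n=R_A$ and $Q_1=R_B$. Exchanging $A$ and $B$ turns $Q_q$ into $Q_{n+1-q}$.

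## 4 Strategyproofness

### 4.1 Manipulation at a Given Profile

We first show that a lie cannot move the outcome beyond the extreme stable positions.

**Lemma 2.** *Suppose $K$ manipulates a stable rule $R$ at $V$ via $V'$. Let $x=R(V)$ and $y=R(V')$. Then either $x<y\le h(V)$ and $K\subseteq P(x,y)$, or $\ell(V)\le y<x$ and $K\cap P(y,x)=\emptyset$.*

*Proof.* Under $R(V)$ each agent receives the better of $A_x$ and $B_x$, so $y\ne x$. By symmetry let $y>x$. Since $A_y$ is worse than $A_x$, every member of $K$ receives $B_y$ and prefers it to $A_x$. Thus $K\subseteq P(x,y)$.

For $w<x$ we have $N(w,y)\ge N(w,x)>w$. For $x\le w<y$ we have $P'(w,y)\subseteq P(w,y)\cup K=P(w,y)$, so $N(w,y)\ge N'(w,y)>w$. Hence $y$ is a floor at $V$, and $y\le h(V)$. ∎

The case $\ell(V)=h(V)$ recovers the main theorem of [1]. We also record a consequence for quota rules.

**Observation 1.** *If $s(V)<q$ and $\ell(V)=0$, every manipulation of $Q_q$ at $V$ is a manipulation of $R_A$.*

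*Proof.* By Lemma 2 the manipulators are $B$-supporters. Hence $s(V')\le s(V)<q$, and $Q_q$ agrees with $R_A$ at both profiles. ∎

An agent *commits to $B$* if she reports the order that ranks all $B$-pairs above all $A$-pairs. She is then at $B$ in every stable assignment. Let $V^K$ be the profile in which the members of $K$ commit to $B$, and write $P^K,N^K$ accordingly.

**Theorem 1.** *Let $V\in\mathcal T^n$ and $x=\ell(V)$. A nonempty coalition $K$ can manipulate $R_A$ at $V$ if and only if $y=\ell(V^K)$ satisfies $y>x$ and $K\subseteq P(x,y)$. In that case $K$ manipulates, via $V^K$, every stable rule that returns $x$ at $V$.*

*In particular, $R_A$ is group-strategyproof at $V$ if and only if $\ell(V^{P(x,y)})<y$ for all $y>x$.*

*Proof.* Suppose $K$ manipulates $R_A$ via $V'$, and let $y'=\ell(V')$. Lemma 2 gives $y'>x$ and $K\subseteq P(x,y')$. We have $N^K(u,w)\ge N'(u,w)$ for all $u<w$, so every ceiling at $V^K$ is a ceiling at $V'$. Hence $y\ge y'$, and the condition holds.

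Conversely, suppose the condition holds. At $V^K$ every stable rule gives the members of $K$ a pair at least as good as $B_y$. They prefer this to both $A_x$ and $B_x$.

For the last claim, if $K$ satisfies the condition, then enlarging $K$ to $P(x,y)$ cannot lower $\ell(V^K)$. If instead $\ell(V^{P(x,y)})\ge y$ for some $y>x$, then $P(x,y)$ is nonempty and satisfies the condition. ∎

**Example 1.** Consider three agents:

- $v_1:(B,3)\succ(A,3)\succ(A,2)\succ(A,1)\succ(B,2)\succ(B,1)$
- $v_2:(A,3)\succ(B,3)\succ(A,2)\succ(A,1)\succ(B,2)\succ(B,1)$
- $v_3:(A,3)\succ(A,2)\succ(B,3)\succ(A,1)\succ(B,2)\succ(B,1)$

Here $N(u,3)=u+1$ for $u\le 2$, and $N(u,w)=0$ for $u<w\le2$. So positions $0$ and $3$ are both stable, and $R_A$ returns $0$. Only $v_1$ could gain, and only at position $3$. But if she commits to $B$, position $1$ becomes a ceiling. Thus $R_A$ is group-strategyproof at this profile, contrary to Theorem 3 of [1]. The proof given there overlooks that a misreport can create a new stable assignment between two old ones.

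### 4.2 Domain Restrictions

Fix a nonempty set $D\subseteq\mathcal T$. If all its orders have the same favourite, every stable rule gives everybody her top pair on $D^n$. We therefore assume that both favourites occur. Define
$$\alpha=\min\{j:(A,j)\succ_t(B,n)\text{ for some }t\in D\},\qquad \beta=\min\{j:(B,j)\succ_t(A,n)\text{ for some }t\in D\}.$$
Let $a^*,b^*\in D$ attain these minima. Put
$$\gamma=n-\alpha,\qquad I=\{z\in\mathbb Z:\beta\le z\le\gamma\},\qquad X=\{0,n\}\cup I.$$
The set $I$ is empty exactly when $\alpha+\beta>n$. We use two facts about profiles in $D^n$.

**(F1)** Every stable position lies in $X$. Indeed, a floor $x>0$ has $N(0,x)>0$, so $x\ge\beta$. A ceiling $x<n$ has $N(x,n)<n$, so $x\le\gamma$.

**(F2)** If at least $\beta$ agents have order $b^*$, all of them are at $B$ in every stable assignment, since otherwise those at $A$ would move together. The same holds for $\alpha$, $a^*$ and $A$.

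There are two obstacles to strategyproofness. The first is a pair of types who disagree about two outcomes, although each would follow the other.

**Definition 3 (Conflict).** A *conflict* in $D$ consists of orders $t,t'\in D$ and positions $x<z<y$ in $X$ such that
$$B_y\succ_t A_x\succ_t B_z\qquad\text{and}\qquad A_x\succ_{t'}B_y\succ_{t'}A_z.$$
If there is none, $D$ is *conflict-free*.

The second obstacle is a small group whose departure sets off further departures.

**Definition 4 (Cascade).** A *$B$-cascade* consists of positions $1\le u_0<\dots<u_r=y$, with $r\ge0$ and $y\in X$, and orders $t_1,\dots,t_r\in D$ such that
$$B_{u_j}\succ_{t_j}A_{u_{j-1}}\qquad(1\le j\le r).$$
Step $j$ is *paid* if $B_y\succ_{t_j}A_0$. The *cost* of the cascade is $u_0$ plus the sum of $u_j-u_{j-1}$ over the paid steps.

Let $\beta_k$ be the minimum of $\beta$ and the costs of all $B$-cascades with $u_0\le k$. Define $\alpha_k$ in the same way with $A$ and $B$ exchanged.

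Informally, $u_0$ agents commit to $B$ and successive batches follow. The cost counts the participants who preferred the final outcome from the start.

We begin with the impossibility results.

**Lemma 3.** *If $D$ has a conflict, no stable rule is internally strategyproof over $D^n$.*

*Proof.* Suppose $R$ is such a rule. Let $W$ consist of four groups: $x$ agents with order $b^*$, $z-x$ with $t$, $y-z$ with $t'$, and $n-y$ with $a^*$. We have $z\in I$. Also $x=0$ or $x\ge\beta$, and $y=n$ or $n-y\ge\alpha$.

Consider the profiles obtained from $W$ by switching some members of the second group to $b^*$. By (F2), their stable assignments all have the first group at $B$ and the fourth at $A$. So their stable positions lie between $x$ and $y$. We show that $R$ returns $y$ at each of these profiles, by induction on the number of unswitched members.

If all have switched, the first two groups are at $B$ by (F2), since $z\ge\beta$. Any members of the third group still at $A$ receive at most $A_z$, and would gain by moving together to obtain $B_y$. So the position is $y$.

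Otherwise, take an unswitched member. By induction she can obtain $B_y$ by reporting $b^*$. She prefers $B_y$ to $A_x$, and hence to both pairs at any position in $[x,y-1]$. Strategyproofness forces position $y$.

Thus $R(W)=y$. The symmetric argument, switching the third group to $a^*$, gives $R(W)=x$. This is a contradiction. ∎

**Lemma 4.** *Let $R$ be stable and internally strategyproof over $D^n$. If $V\in D^n$ has $\ell(V)=0$ and $s(V)\le\gamma$, then $R(V)=0$.*

*Proof.* Take a counterexample with as many agents of order $a^*$ as possible, and let $x=R(V)>0$. We find an agent whose order is not $a^*$ and who prefers $A_0$ to her pair.

If some $A$-supporter has an order other than $a^*$, take her. Otherwise at least $\alpha$ agents have order $a^*$, and all of them are at $A$ by (F2). Since $0$ is a ceiling, $N(0,x)<x$. So some agent at $B$ prefers $A_0$ to $B_x$; take her.

If this agent reports $a^*$, no number $N(0,w)$ increases. The new profile therefore satisfies the hypotheses, and $R$ returns $0$ there by the choice of $V$. She has manipulated $R$, a contradiction. ∎

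**Lemma 5.** *If some stable rule is $k$-strategyproof over $D^n$, then $\alpha_k+\beta_k\ge\min\{\alpha+\beta,n+1\}$.*

*Proof.* Let $R$ be such a rule. Suppose first that $\beta_k<\beta$, and take a $B$-cascade with $u_0\le k$ and cost $\beta_k$. Its endpoint satisfies $y\ge\beta$. Let $V$ consist of a set $K$ of $u_0$ agents with order $b^*$, a batch of $u_j-u_{j-1}$ agents with order $t_j$ for each $j$, and $n-y$ agents with order $a^*$.

Then $K\subseteq P(0,y)$, $N(0,y)=\beta_k$ and $s(V)\le y$. Position $0$ is a ceiling, because:

- $N(0,w)=0$ for $w<\beta$;
- $N(0,w)\le\beta_k<w$ for $\beta\le w\le y$;
- $N(0,w)\le y<w$ for $w>y$.

On the other hand, $N^K(0,u_0)\ge u_0$ and $N^K(u_{j-1},u_j)\ge u_j$ for each $j$. So $\ell(V^K)\ge y$ by (1). Theorem 1 now implies $R(V)\ne0$.

*Case 1: $\alpha+\beta\le n$.* If $\beta_k<\beta$, consider the profile $V$ above. Either $s(V)\le y\le\gamma$, or $y=n$ and $s(V)=\beta_k<\beta\le\gamma$. Lemma 4 gives $R(V)=0$, a contradiction. So $\beta_k=\beta$, and symmetrically $\alpha_k=\alpha$.

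*Case 2: $\alpha+\beta>n$.* Now $R$ takes only the values $0$ and $n$ on $D^n$. There is a profile $V\in D^n$ with exactly $\beta_k$ supporters of $B$ and $R(V)=n$. If $\beta_k<\beta$, use the profile above, for which $y=n$. If $\beta_k=\beta$, use $\beta$ agents with order $b^*$ and give the rest $a^*$. Symmetrically, there is $W\in D^n$ with exactly $\alpha_k$ supporters of $A$ and $R(W)=0$.

Both constructions work for any labelling of the agents. If $\alpha_k+\beta_k\le n$, we can therefore arrange that nobody supports $B$ in $V$ and $A$ in $W$. Change $V$ into $W$ one agent at a time. At some step the outcome changes from $n$ to $0$. Strategyproofness at the two ends of this step requires the agent concerned to support $B$ in $V$ and $A$ in $W$, a contradiction. ∎

We turn to possibility. Let
$$Z=\{z\in I: B_n\succ_t A_0\succ_t B_z\text{ for some }t\in D\},$$
which is an initial segment of $I$. Call a quota $q$ *admissible* if either $I\neq\emptyset$ and $q=\beta+|Z|$, or $I=\emptyset$ and $\gamma<q\le\beta$. An admissible quota always exists, and it satisfies
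$$\beta\le z<q\ \Rightarrow\ z\in Z,\qquad\qquad q\le z\le\gamma\ \Rightarrow\ z\in I\setminus Z.\tag{2}$$

The next lemma shows that, on a conflict-free domain, an admissible quota rule resolves every choice among stable assignments by keeping the community together.

**Lemma 6.** *Let $D$ be conflict-free and $q$ admissible. Suppose $V\in D^n$ has $\ell=\ell(V)<h=h(V)$, and put $z=N(\ell,h)$ and $s=s(V)$. Then $\ell<z<h$ and $z\notin I$. Moreover:*

*(a) if $s<q$, then $\ell=0$ and $z<\min\{\beta,q\}$;*

*(b) if $s\ge q$, then $h=n$ and $n-z<\min\{\alpha,n+1-q\}$.*

*Proof.* Since $h$ is a floor and $\ell$ a ceiling, we have $\ell<z<h$ and
$$N(\ell,z)<N(\ell,h)<N(z,h).$$
So one agent has $B_h\succ A_\ell\succ B_z$ and another has $A_\ell\succ B_h\succ A_z$. As $\ell,h\in X$ and there is no conflict, $z\notin I$.

(a) Suppose $\ell>0$. Then $z>\ell\ge\beta$, so $z>\gamma$ and hence $h=n$. Since $0$ is not a ceiling, $N(0,w)\ge w$ for some $w\ge1$. This forces $w\ge\beta$, so $s\ge\beta$. By (2), $s\in Z$, and some order in $D$ has $B_n\succ A_0\succ B_s$.

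Since $n$ is a floor, $N(s,n)>s=N(0,n)$. So some agent has $A_0\succ B_n\succ A_s$. These two orders form a conflict at $0<s<n$. Therefore $\ell=0$. Now $z\le s<q$ and $z\notin I$, so $z<\beta$ by (2).

(b) Suppose $h<n$. Then $z<h\le\gamma$, so $z<\beta$ and hence $\ell=0$. Since $n$ is not a floor, $N(w,n)\le w$ for some $w<n$. This forces $w\le\gamma$, so $s\le\gamma$. By (2), $s\in I\setminus Z$.

But $0$ is a ceiling, so $N(0,s)<s=N(0,n)$. Some agent thus has $B_n\succ A_0\succ B_s$, which gives $s\in Z$, a contradiction. Therefore $h=n$. Now $z\ge s\ge q$ and $z\notin I$, so $z>\gamma$ by (2). ∎

**Lemma 7.** *If $D$ is conflict-free and $q$ is admissible, then $Q_q$ is internally group-strategyproof over $D^n$. If in addition*
$$\beta_k\ge\min\{\beta,q\}\quad\text{and}\quad\alpha_k\ge\min\{\alpha,n+1-q\},\tag{3}$$
*then $Q_q$ is $k$-strategyproof over $D^n$.*

*Proof.* Suppose $K$ manipulates $Q_q$ at $V\in D^n$ via $V'$, and let $y=Q_q(V')$. The two parts of Lemma 6 are mirror images, as are the two inequalities in (3). So we may assume $y>Q_q(V)$.

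By Lemma 2, $y\le h=h(V)$. Hence $Q_q(V)\neq h$, which means that $s(V)<q$ and $\ell(V)<h$. Lemma 6 gives $\ell(V)=0$ and
$$N(0,h)<\min\{\beta,q\}.\tag{4}$$
By Lemma 2 and Observation 1, $K\subseteq P(0,y)$, $y=\ell(V')$, and $K$ manipulates $R_A$.

Suppose first that $V'\in D^n$. Since $0$ is not a ceiling at $V'$, there is $w\ge1$ with $N'(0,w)\ge w$. Then $w\ge\beta$, and $w\le y$ by (1). But $P'(0,w)\subseteq P(0,w)\cup K\subseteq P(0,h)$. So $N(0,h)\ge\beta$, contradicting (4).

Now let $V'$ be arbitrary, let $|K|\le k$, and assume (3). By Theorem 1 we may replace $V'$ by $V^K$ and $y$ by $\ell(V^K)$. Lemma 2, applied to $R_A$, still gives $y\le h$ and $K\subseteq P(0,y)$. In particular $y\ge\beta$. If $y<n$, then $N^K(y,n)<n$, so an agent outside $K$ prefers $A_y$ to $B_n$, and $y\le\gamma$. Thus $y\in X$.

We build a cascade ending at $y$. Start with $u_0=|K|\le y$. While $u_{j-1}<y$, this position is not a ceiling at $V^K$. So there is $u_j>u_{j-1}$ with $N^K(u_{j-1},u_j)\ge u_j$, and $u_j\le y$ by (1). The set $K$ and the earlier batches contain $u_{j-1}$ agents in total. We can therefore choose a batch of $u_j-u_{j-1}$ further agents from $P^K(u_{j-1},u_j)$. They all report truthfully. Let $t_j$ be the order of a member of the batch outside $P(0,y)$ if there is one, and of any member otherwise.

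A step is paid only if its whole batch lies in $P(0,y)$. So this cascade has $u_0\le k$ and cost at most $N(0,y)\le N(0,h)$. By (3) and (4) its cost is less than $\beta_k$, a contradiction. ∎

We can now state the main result.

**Theorem 2.** *Consider two alternatives and a set $D\subseteq\mathcal T$ in which both favourites occur.*

*(i) Misreports within $D$. The following are equivalent:*

- *some stable rule is internally strategyproof over $D^n$;*
- *some quota rule is internally group-strategyproof over $D^n$;*
- *$D$ is conflict-free.*

*(ii) Arbitrary misreports. For each $k\in[n]$, the following are equivalent:*

- *some stable rule is $k$-strategyproof over $D^n$;*
- *some quota rule is $k$-strategyproof over $D^n$;*
- *$D$ is conflict-free and $\alpha_k+\beta_k\ge\min\{\alpha+\beta,\,n+1\}$.*

*The conditions can be tested, and a suitable quota found, in time polynomial in $n$ and $|D|$. If $\alpha+\beta\le n$, all stable rules that are internally strategyproof over $D^n$ agree on $D^n$.*

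*Proof.* In both parts the second statement implies the first, and the first implies the third by Lemmas 3 and 5. Lemma 7 completes (i).

For (ii) we need an admissible quota satisfying (3). If $\alpha+\beta\le n$, the condition says that $\alpha_k=\alpha$ and $\beta_k=\beta$, so the admissible quota works. Otherwise take $q=\beta_k$. Then
$$\gamma+1=n+1-\alpha\le n+1-\alpha_k\le q\le\beta,$$
so $q$ is admissible and (3) holds.

Conflicts and the set $Z$ can be found by enumeration. For a fixed endpoint $y$, a cheapest cascade is a shortest path in an acyclic graph on $\{1,\dots,y\}$.

Finally, let $\alpha+\beta\le n$ and let $R$ be stable and internally strategyproof. Then $D$ is conflict-free, and the admissible quota satisfies $\beta\le q\le\gamma+1$. Take $V\in D^n$ with several stable positions. If $s(V)<q$, Lemmas 6 and 4 give $R(V)=0=Q_q(V)$. If $s(V)\ge q$, Lemma 6 and the mirror image of Lemma 4 give $R(V)=n=Q_q(V)$. ∎

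The next example shows that the preliminary vote is needed, and that it can protect against coalitions of linear size.

**Example 2.** Let $m_0=\lfloor n/2\rfloor+1<M<n$. For $m_0\le m\le M$, let $a_m$ be the order
$$(A,n)\succ\dots\succ(A,m)\succ(B,n)\succ\dots\succ(B,m)\succ(A,m-1)\succ\dots\succ(A,1)\succ(B,m-1)\succ\dots\succ(B,1),$$
and let $b_m$ be its mirror image. These agents regard a community as viable once it has $m$ members. Let $D$ consist of all these orders. Then $\alpha=\beta=m_0$ and $I=\emptyset$, so $D$ is conflict-free.

If $k\le n-M$, the first step of a $B$-cascade with $u_0\le k$ must use some $b_m$. It is paid and reaches at least $m_0$. Hence $\alpha_k=\beta_k=m_0$, and $Q_{m_0}$ is $k$-strategyproof over $D^n$.

If $k>n-M$, the order $a_M$ gives an unpaid step from $n-M+1$ to $n$. Hence $\alpha_k=\beta_k<n/2$, and no stable rule is $k$-strategyproof over $D^n$.

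In contrast, a single agent can manipulate $R_A$. Take $m_0-1$ agents with order $b_{m_0}$, one with $b_M$, and the rest with $a_{m_0}$. Then $R_A$ returns $0$, but it returns $n$ if the agent with $b_M$ reports $b_{m_0}$. Symmetrically, $R_B$ is manipulable.

Theorem 2 also identifies two situations in which the impossibility claim of [1] is correct.

**Corollary 1.** *Let both favourites occur in $D$. Every profile in $D^n$ has a unique stable assignment if either*

*(a) some stable rule is group-strategyproof over $D^n$ against arbitrary misreports, or*

*(b) $\alpha=\beta=1$ and some stable rule is internally strategyproof over $D^n$.*

*Proof.* In both cases $D$ is conflict-free. Suppose a profile has $\ell<h$, and let $z=N(\ell,h)$. In case (b), $I=\{1,\dots,n-1\}$ contains $z$, contradicting Lemma 6.

In case (a), choose an admissible $q$ satisfying (3) with $k=n$. By symmetry assume $s<q$. Lemma 6 gives $\ell=0$ and $1\le z<\beta_n$. As in its proof, some agent has $A_0\succ B_h\succ A_z$. The single unpaid step from $z$ to $h$ is then a cascade of cost $z<\beta_n$, a contradiction. ∎

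### 4.3 Typical Profiles

We now drop all domain restrictions and count profiles. Let $\varphi_k(R)$ be the fraction of profiles in $\mathcal T^n$ at which $R$ is $k$-strategyproof. Logarithms are to base $2$, and
$$\mu=n/2^{k+1}.$$

Reading an order from the top identifies it with a word containing $n$ letters $A$ and $n$ letters $B$. We have $A_u\succ B_{n-j}$ exactly when the first $u+j+1$ letters contain at most $j$ letters $B$. In a uniformly random word, any $r$ prescribed places all carry $B$ with probability at most $2^{-r}$. Any prescribed prefix of length $r=O(\log n)$ has probability $(1+o(1))2^{-r}$.

Call an order *firm* if its first $k+1$ letters are equal. For an $A$-supporter this means $A_k\succ B_n$. Given her favourite, a random agent is firm with probability $\varepsilon$, where $\varepsilon=(1+o(1))2^{-k}$ for $k=O(\log n)$.

**Lemma 8.** *Let $k=k(n)\ge1$ be such that $\mu$ is bounded away from zero. Fix the favourites of all agents, with at least $n/3$ supporting $A$, and draw $V$ uniformly subject to this. With probability $1-o(1)$ the following holds: $\ell(V)=0$, and if some $A$-supporter is firm, then $R_A$ is $k$-strategyproof at $V$.*

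*Proof.* We have $k\le\log n+O(1)$. Put $J=\lceil(\log n)^{3/2}\rceil$. We claim that with probability $1-o(1)$:

1. every agent prefers $A_k$ to $B_{n-J}$;
2. at least two $A$-supporters prefer $A_k$ to $B_{n-1}$, and at least $J$ prefer $A_k$ to $B_{n-2}$.

Conditioning on an agent's favourite at most doubles a probability. So she violates the first statement with probability at most
$$2\binom{k+J+1}{k}2^{-J-1}\le(k+J+1)^k\,2^{-J}=n^{-\omega(1)}.$$

For $j\in\{1,2\}$, an $A$-supporter prefers $A_k$ to $B_{n-j}$ with probability at least $(1-o(1))\binom{k+j}{j}2^{-k-j}$. The number who do so is binomial with mean $\Omega(\mu k^j)$. Either $k\ge\frac12\log n$ or $\mu\ge\sqrt n/2$, so this mean is $\Omega(\log^j n)$. Chebyshev's inequality gives the second statement.

Assume both statements, with $n$ large. Then $N(0,w)=0$ for $w\le n-J$, and $N(0,w)\le2n/3<w$ for larger $w$. So $\ell(V)=0$.

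Suppose some $A$-supporter is firm and a coalition $K$ with $|K|\le k$ manipulates $R_A$. By Theorem 1, $K\subseteq P(0,\ell(V^K))$. So $K$ consists of $B$-supporters, and $\ell(V^K)>n-J>k$.

However, $k$ is a ceiling at $V^K$. For $k<w\le n-J$ we have $N^K(k,w)\le|K|<w$. For $w=n-j$ with $0\le j<J$, at least $j+1$ supporters of $A$ prefer $A_k$ to $B_w$, so again $N^K(k,w)<w$. This is a contradiction. ∎

**Theorem 3.** *For two alternatives, as $n\to\infty$, every quota rule $Q$ and every stable rule $R$ satisfy*
$$\varphi_k(Q)\ge1-e^{-n/2^{k+1}}-o(1),\qquad \varphi_k(R)\le1-e^{-n/2^{k+1}}+o(1).$$
*The error terms are uniform over $k\in[n]$ and over the rules.*

*Proof.* It suffices to consider sequences of rules and values of $k$ along which $\mu$ has a limit in $[0,\infty]$. Call the favourites *balanced* if $|s(V)-n/2|\le n^{2/3}$. They are balanced with probability $1-o(1)$.

*Lower bound.* There is nothing to prove if $\mu\to0$. Otherwise, condition on balanced favourites and, by symmetry, assume that $s(V)$ is below the quota. A firm $A$-supporter exists with probability
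$$1-(1-\varepsilon)^{n-s(V)}\ge1-e^{-\mu}-o(1).$$
Lemma 8 and Observation 1 give the bound.

*Upper bound.* There is nothing to prove if $\mu\to\infty$. Since $\varphi_k$ is nonincreasing in $k$, the case $\mu\to0$ follows from the case of arbitrarily small positive limits. So assume that the limit is positive and finite. Then $k=\log n+O(1)$ and $\varepsilon n=O(1)$.

A stable position $x$ with $0<x\le n/2$ requires an agent who prefers $B_x$ to $A_0$. Her word starts with more than $n/2$ letters $B$. By this and its mirror image, a uniform profile has a stable position outside $\{0,n\}$ with probability $o(1)$.

Let $G_A$ and $G_B$ be the sets of profiles at which $R$ is $k$-strategyproof and returns $0$ and $n$, respectively. Then $\varphi_k(R)\le\Pr[G_A]+\Pr[G_B]+o(1)$.

A profile in $G_A$ with at least $k$ supporters of $B$ must have a firm $A$-supporter. Otherwise everybody prefers $B_n$ to $A_k$. Any set $K$ of $k$ supporters of $B$ then has $\ell(V^K)=n$ by (1), and it manipulates $R$ by Theorem 1. The symmetric statement holds for $G_B$.

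We next show that a rule cannot exploit firm agents on both sides. Independently for each agent, draw a uniform favourite, a uniform firm order with that favourite, and a uniform non-firm order with that favourite. Call this data $\Omega$. Given $\Omega$, form $V$ by letting each agent independently use her firm order with probability $\varepsilon$, and her other order otherwise. Form $V'$ in the same way, independently of $V$ given $\Omega$. Let $V''$ take the $A$-supporters' orders from $V$ and the $B$-supporters' orders from $V'$. Each of the three profiles is uniform.

Put $g_S=\Pr[V\in G_S\mid\Omega]$. For balanced favourites, the need for a firm supporter gives
$$\max\{g_A,g_B\}\le1-e^{-\mu}+o(1).$$

The expected number of agents whose orders differ in $V$ and $V'$ is at most $2\varepsilon n=O(1)$. So with probability $1-o(1)$ there are at most $k$ such agents and $R(V'')\in\{0,n\}$. On this event we cannot have both $V\in G_A$ and $V'\in G_B$. If $R(V'')=n$, at most $k$ supporters of $B$ would manipulate at $V$ via $V''$. If $R(V'')=0$, at most $k$ supporters of $A$ would manipulate at $V'$ via $V''$.

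Therefore $\mathbb E[g_Ag_B]=o(1)$. Using $\min\{g_A,g_B\}\le\sqrt{g_Ag_B}$ and Jensen's inequality, we obtain
$$\Pr[G_A]+\Pr[G_B]\le\mathbb E\max\{g_A,g_B\}+\sqrt{\mathbb E[g_Ag_B]}\le1-e^{-\mu}+o(1).\qquad∎$$

Finally, we compare these domains with that of the main theorem of [1].

**Corollary 2.** *For two alternatives, the profiles with a unique stable assignment form at most an $(n+5)2^{1-n}$ fraction of $\mathcal T^n$. The rule $R_A$ is group-strategyproof at $n^{\Omega(\log n)}$ times as many profiles.*

*Proof.* If $0$ is not stable, then for some $j$ there are $j$ agents who prefer $B_j$ to $A_0$. Each of their words starts with $n-j+1$ letters $B$. The probability of this is at most
$$\sum_{j=1}^n\binom nj2^{-j(n-j+1)}\le n2^{-n}+2^{-n}+2^n2^{-2(n-1)}=(n+5)2^{-n}.$$
The same bound holds for position $n$. At a profile with a unique stable assignment, at least one of these two positions is unstable. This proves the first claim.

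Now let $k=\lfloor\frac12\log n\rfloor$, and condition on there being exactly $k$ supporters of $B$. A firm $A$-supporter exists with probability $1-o(1)$. By Lemma 8, with probability $1-o(1)$ the rule $R_A$ returns $0$ and is $k$-strategyproof. Only the $k$ supporters of $B$ could gain, so it is group-strategyproof. These profiles form a fraction $(1-o(1))\binom nk2^{-n}=n^{\Omega(\log n)}2^{-n}$ of $\mathcal T^n$. ∎

## 5 Forking with More than Two Alternatives

With three alternatives, stable assignments need not exist [1], and a stable rule is required to return one only when it exists. Even the original theorem fails in this setting.

**Proposition 1.** *With three agents and three alternatives, there is a monotonic profile with a unique stable assignment at which a single agent can manipulate every stable rule.*

*Proof.* Complete the following prefixes to monotonic orders:

- $v_1:(C,3)\succ(C,2)\succ(B,3)\succ(A,3)\succ\cdots$
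- $v_2:(A,3)\succ(A,2)\succ(C,3)\succ(C,2)\succ(B,3)\succ\cdots$
- $v_3:(B,3)\succ(B,2)\succ(A,3)\succ(A,2)\succ(C,3)\succ\cdots$

Everybody prefers any community of size three to being alone, so a stable assignment keeps all three together. From $B$, agents $v_1$ and $v_2$ would move to $C$. From $C$, agents $v_2$ and $v_3$ would move to $A$. At $A$, agent $v_2$ has her top pair, and $v_1$ and $v_3$ have no profitable move without her. So placing everybody at $A$ is the unique stable assignment.

If $v_1$ reports the order of $v_3$, the two of them would leave either $A$ or $C$ for $B$. Placing everybody at $B$ becomes the unique stable assignment, and $v_1$ truly prefers it. ∎

## 6 Conclusions and Future Work

For two alternatives, a community can have several stable assignments and still have no reason to lie. On a domain $D^n$, the only obstacles to a stable strategyproof rule are conflicts and cheap cascades. When neither is present, a quota vote followed by the algorithm of [1], run from the winning side, is enough. Without any domain restriction, the same rules resist coalitions of size $\log_2 n-\omega(1)$ at almost all profiles, and no stable rule has a higher threshold.

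Three questions remain open:

1. Theorem 2 gives all agents the same set of possible orders, and its proof uses this to replicate types. What happens for products $D_1\times\dots\times D_n$, or for arbitrary sets of profiles?
2. What replaces conflicts and cascades when agents care about who is in their community?
3. Which domains admit stable strategyproof rules with three or more alternatives?

## References

1. B. Abramowitz, E. Elkind, D. Grossi, E. Shapiro, and N. Talmon. Democratic forking: Choosing sides with social choice. arXiv preprint, March 2021.
2. J. Alcalde and S. Barberà. Top dominance and the possibility of strategy-proof stable solutions to matching problems. *Economic Theory*, 4:417–435, 1994.
3. S. Barberà, H. Sonnenschein, and L. Zhou. Voting by committees. *Econometrica*, 59:595–609, 1991.
4. A. Darmann. Group activity selection from ordinal preferences. In *Proceedings of ADT '15*, pages 35–51, 2015.
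5. A. Darmann. Manipulability in a group activity selection problem. *Social Choice and Welfare*, 52:527–557, 2019.
6. G. Demange, D. Gale, and M. Sotomayor. A further note on the stable matching problem. *Discrete Applied Mathematics*, 16:217–222, 1987.
7. M. Granovetter. Threshold models of collective behavior. *American Journal of Sociology*, 83:1420–1443, 1978.
8. M. O. Jackson and A. Nicolò. The strategy-proof provision of public goods under congestion and crowding preferences. *Journal of Economic Theory*, 115:278–308, 2004.
9. H. Konishi, M. Le Breton, and S. Weber. Pure strategy Nash equilibrium in a group formation game with positive externalities. *Games and Economic Behavior*, 21:161–182, 1997.
10. P. Mandal. Equivalence between individual and group strategy-proofness under stability. arXiv:2310.05252, 2023.
11. J. Massó and A. Nicolò. Efficient and stable collective choices under gregarious preferences. *Games and Economic Behavior*, 64:591–611, 2008.
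12. N. Ndiaye, S. Norin, and A. Vetta. Descending the stable matching lattice: How many strategic agents are required to turn pessimality to optimality? arXiv:2007.15748, 2020.
13. T. Sönmez. Strategy-proofness and essentially single-valued cores. *Econometrica*, 67:677–689, 1999.
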